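\documentclass[12pt,letterpaper]{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem*{remark*}{Remark}
\newtheorem*{example*}{Example}

\newcommand{\X}{\mathcal{X}}
\newcommand{\F}{\mathcal{F}}

\title{Meager Likelihood: The Standards That\\ Likelihood Ratio Tests Can Achieve}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}\noindent
Lin (2026) grades tests by the topological size of the set on which they converge to the truth, and determines which grades can be reached. This paper asks whether the same standards can be reached by a likelihood ratio test, when the sieve, the penalty, and the threshold may be chosen freely at every sample size. In general they cannot. There are two compact hypotheses on a countable sample space, told apart by a majority vote with exponentially small error, such that \emph{every} likelihood ratio test is inconsistent on a comeager subset of one of them. But if all densities lie in $L\log\log L$, then for every test there is a likelihood ratio test that is consistent wherever the given test is. No weaker moment condition on the densities has this consequence. The lowest standard that Lin characterizes needs no moment condition at all.
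\end{abstract}

\section{Introduction}

Once we know the highest standard achievable in a testing problem, can we achieve it by comparing likelihoods? Lin (2026) studies a hierarchy of standards below pointwise consistency, each of which asks for convergence to the truth on a topologically large set of measures. He shows, for instance, that almost everywhere consistency in each hypothesis is achievable whenever the hypotheses are nowhere intertwined. His tests descend from those of Dembo \& Peres (1994), Genin \& Kelly (2017), and Boeken, Skapinakis, Genin \& Mooij (2026). They are assembled from open and closed sets, and likelihoods play no part in them.

The statistician's usual recipe, due to Neyman \& Pearson (1928), is to maximize the likelihood over each hypothesis and compare the results. Maximum likelihood is consistent under compactness and integrability conditions (Wald 1949), but it can fail even on a countable sample space (Bahadur 1958; see also Le Cam 1990 and Birg\'e 2006). There are two established repairs. One maximizes over a \emph{sieve}, a subset that varies with the sample size (Grenander 1981; Geman \& Hwang 1982). The other subtracts a \emph{penalty} from the log-likelihood. Barron \& Cover (1991) show that suitable penalties give consistency at every density that is a limit, in relative entropy, of a countable list of candidates.

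Those results concern the success or failure of particular schemes. To learn whether the recipe itself lowers the highest achievable standard, we must consider all schemes at once, including those tailored to the problem at hand. I have not found this question addressed in the literature. The answer has three parts.

First, the recipe can lower the standard, even in a problem that is otherwise trivial (Theorem 1, in Section 3). This is a failure of Bahadur's kind that no penalty, and no sieve within the model, can repair. Second, the recipe costs nothing if each density $p$, taken relative to one fixed probability measure, makes $p\log\log p$ integrable, and this is exactly the right moment condition (Theorem 2, in Section 4). Third, without any moment condition, one can still protect the whole of one hypothesis and a countable part of the other. That is enough for the lowest standard Lin characterizes (Theorem 3, in Section 5).

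Here, informally, is the source of the double logarithm. A sample of size $n$ supplies evidence worth a factor $e^{cn}$. Taking a maximum of likelihoods, instead of a sum, can waste a factor equal to the number of binary orders of magnitude that they span, which is about $\log M$ when the densities are at most $M$. The two effects balance when $\log\log M$ is of order $n$.

Several ingredients are borrowed. Rare observations were used to produce comeager inconsistency by Freedman (1965), in a Bayesian setting. The shifted harmonic weights in Lemma 1 are the classical witness that weak $L^1$ is not normable. Voting over blocks of data is a standard device (see Nobel 2006). Greedy covering of the sample space by members of a model is used by Ryabko (2017) to build mixture predictors.

\section{Definitions}

The setting and the standards are those of Lin (2026). The sample space $\X$ is Polish and the data are IID. A \emph{problem} is a pair of disjoint sets $H_0,H_1$ of Borel probability measures on $\X$, with the weak topology. A \emph{test} $\varphi$ is a sequence of measurable maps $\varphi_n:\X^n\to\{0,1,\texttt{?}\}$. It has \emph{finite precision} iff the sets $\{\varphi_n=0\}$ and $\{\varphi_n=1\}$ are open. It is \emph{consistent} at $P\in H_i$ iff $P^n\{\varphi_n=i\}\to1$, and \emph{strongly consistent} there iff, almost surely, $\varphi_n=i$ for all large $n$. A test is called
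\begin{itemize}
\item \emph{almost everywhere consistent in each hypothesis} iff, for both $i$, it is consistent on all of $H_i$ except a set nowhere dense in $H_i$;
\item \emph{comeagerly} (or \emph{nonmeagerly}) \emph{consistent} iff it is consistent on a comeager (or nonmeager) subset of $H_0\cup H_1$;
\item \emph{densely consistent in each hypothesis} iff, for both $i$, it is consistent on a dense subset of $H_i$.
\end{itemize}
The hypotheses are \emph{nowhere intertwined} iff there is no nonempty open subset of $H_0\cup H_1$ in which both are dense.

Say that a test \emph{matches} $\varphi$ iff it is strongly consistent at every measure at which $\varphi$ is consistent. It then achieves every one of the above standards that $\varphi$ achieves, and likewise for pointwise consistency.

A problem is \emph{dominated} iff there is a probability measure $\mu$ with respect to which every $P\in H_0\cup H_1$ has a density. Fix a finite-valued version $p$ of each density, and write $p^n(x)=p(x_1)\cdots p(x_n)$. Given any \emph{weight functions} $w_n:H_0\cup H_1\to[0,\infty)$, put
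\[
\ell_i(x)=\sup_{P\in H_i}w_n(P)\,p^n(x)\in[0,\infty]\qquad(x\in\X^n).
\]
\begin{itemize}
\item A \emph{likelihood ratio test} is a test that, for some weight functions, outputs $i$ when $\ell_i>\ell_{1-i}$ and outputs \texttt{?} when $\ell_0=\ell_1$.
\item Its \emph{sieve} at sample size $n$ is the set $\{w_n>0\}$.
\end{itemize}
The penalty is $-\log w_n$, and a threshold other than $1$ can be absorbed into the weights on one hypothesis. The weights need not be summable or bounded, and those at different sample sizes need not be related. What is required is that they be fixed before the data are seen, and that the likelihoods be those of measures in the hypotheses.

Finally, let $\Phi:[0,\infty)\to[0,\infty)$ be nondecreasing.
\begin{itemize}
\item A dominated problem is \emph{$\Phi$-integrable} iff $\mu$ can be chosen so that $\int p\,\Phi(p)\,d\mu<\infty$ for every $P\in H_0\cup H_1$. No uniform bound is required.
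\item It is \emph{log-log integrable} iff this holds for $\Phi(t)=\log\log\max(t,e)$.
\end{itemize}

\section{An Impossibility Result}

\begin{theorem}
Let $\Phi$ be nondecreasing with $\liminf_{t\to\infty}\Phi(t)/\log\log t=0$. There is a $\Phi$-integrable problem, on a countable discrete space containing two symbols $0$ and $1$, such that:
\begin{enumerate}
\item $H_0$ and $H_1$ are nonempty and compact, and $P\{i\}>0.8$ for every $P\in H_i$.
\item For every likelihood ratio test $\varphi$ there is an $i\in\{0,1\}$ such that
\[
\limsup_{n\to\infty}P^n\{\varphi_n\ne i\}\ge 1/20
\]
for all $P$ in a comeager subset of $H_i$.
\end{enumerate}
In particular, no likelihood ratio test is comeagerly consistent.
\end{theorem}

\begin{remark*}
Consider the test that outputs $i$ when more than half of the observations equal $i$. It has finite precision, and by Hoeffding's inequality its error probability is at most $e^{-0.18n}$ at every measure in the problem. So the problem admits uniform consistency, yet likelihood ratio tests miss all three standards in Lin's Theorem 2. Ties are not to blame. When the weights are bounded and not all zero, the proof shows that the false hypothesis wins strictly.
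\end{remark*}

The proof rests on a finite construction for a single observation. Two families of distributions are arranged in four generations. Weight given to one generation forces weight on the next, and after a full circuit the weight required exceeds the weight we began with.

\begin{lemma}[The Cycle Lemma]
Let $\Lambda\ge1$ and let $K>1024\Lambda^4$ be an integer. There are a set $Y$ with $|Y|\le16^K$, and disjoint nonempty finite families $\F_0,\F_1$ of strictly positive probability mass functions on $Y$, with the following property. For every $w:\F_0\cup\F_1\to[0,\infty)$ that is not identically zero, writing
\[
e_i(y)=\max_{f\in\F_i}w(f)f(y),
\]
there are $i\in\{0,1\}$ and $f\in\F_i$ such that $f\{e_{1-i}>\Lambda e_i\}\ge1/5$.
\end{lemma}

\begin{proof}
We first obtain the bound $1/4$ without strict positivity.

\smallskip\noindent\textit{Step 1: the families.}
Let $N=2^K$, let $Z$ be the integers modulo $N$, and let $h=\sum_{r=1}^N1/r\ge K/2$. Let $Y$ be the disjoint union of
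\[
Y_1=Z,\qquad Y_2=Z^2,\qquad Y_3=Z^3,\qquad Y_4=Z^3\times\{0,1,\dots,3K\}.
\]
Then $|Y|\le(3K+4)N^3\le16^K$. Each member of the families is the average of two distributions, its \emph{home} part and its \emph{away} part.
\begin{itemize}
\item For $d=1,2,3$, generation $d$ has one member for each $(t,z)\in Z^{d-1}\times Z$. Its home part puts mass $1/(hr)$ on $(t,z+r)\in Y_d$, for $r=1,\dots,N$. Its away part is uniform on the points of $Y_{d+1}$ whose first $d$ coordinates are $(t,z)$.
\item Generation 4 has one member for each $j\in\{0,\dots,3K\}$ and each $S\subseteq Z^3$ with $|S|=2^j$. Its home part is uniform on $S\times\{j\}\subseteq Y_4$. Its away part is uniform on $Y_1$.
\end{itemize}
Let $\F_1$ consist of the odd generations and $\F_0$ of the even ones. Note that $Y_d$ is charged only by the home parts of generation $d$ and by the away parts of the cyclically preceding generation, which lies in the other family.

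Suppose that weights $w$ satisfy $f\{e_{1-i}>\Lambda e_i\}<1/4$ for both $i$ and all $f\in\F_i$. Then
\begin{equation}\label{home}
\text{the home part of each $f\in\F_i$ gives mass $>1/2$ to $\{\Lambda e_i\ge e_{1-i}\}$.}
\end{equation}
We show that $w=0$. For $d=1,2,3$, let $W_d$ be the \emph{total} weight of generation $d$. Let $W_4$ be the \emph{largest} weight in generation 4.

\smallskip\noindent\textit{Step 2: three gains.}
Take a member of generation 4, 1, or 2 with weight $v>0$, and say that it lies in $\F_{1-i}$. Its away part is uniform on a set $F=\{t\}\times Z$, so $e_{1-i}\ge v/(2N)$ on $F$. Call the $N$ members whose home parts live on $F$ its \emph{children}. They are the only members of $\F_i$ that charge $F$, and their home parts average to the uniform distribution on $F$. By \eqref{home}, more than $N/2$ points of $F$ therefore satisfy
\[
e_i\ge\frac{v}{2N\Lambda}.
\]
A child of weight $u$ contributes the values $u/(2hr)$, $r=1,\dots,N$, so it reaches this level at no more than $uN\Lambda/(hv)$ points. Hence the children have total weight at least $hv/(2\Lambda)\ge Kv/(4\Lambda)$. Distinct members of generation 1, or of generation 2, have disjoint sets of children. So
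\begin{equation}\label{gains}
W_1\ge\frac{K}{4\Lambda}W_4,\qquad W_2\ge\frac{K}{4\Lambda}W_1,\qquad W_3\ge\frac{K}{4\Lambda}W_2.
\end{equation}

\smallskip\noindent\textit{Step 3: closing the cycle.}
List the weights of generation 3 as $v_1\ge v_2\ge\dots\ge v_{N^3}$. Since $W_3\le\sum_{j=0}^{3K}2^jv_{2^j}$, some $j$ satisfies $2^jv_{2^j}\ge W_3/(3K+1)$. Let $S\subseteq Z^3$ index the first $2^j$ members on the list. On $S\times\{j\}$,
\[
e_1\ge\frac{v_{2^j}}{2(3K+1)}\qquad\text{and}\qquad e_0\le\frac{W_4}{2\cdot2^j}.
\]
This set carries the home part of a member of $\F_0$, so by \eqref{home} it contains a point with $\Lambda e_0\ge e_1$. Thus
\begin{equation}\label{loss}
W_4\ge\frac{W_3}{\Lambda(3K+1)^2}\ge\frac{W_3}{16\Lambda K^2}.
\end{equation}
Together, \eqref{gains} and \eqref{loss} give $W_4\ge KW_4/(1024\Lambda^4)$, whence $W_4=0$. The same inequalities then give $W_3=W_2=W_1=0$. So $w=0$.

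\smallskip\noindent\textit{Step 4: strict positivity.}
By homogeneity it suffices to consider the compact set of weights with $\max w=1$. For each such $w$ we have found $i$, $f\in\F_i$, and $B\subseteq Y$ with $f(B)\ge1/4$ and $e_{1-i}>\Lambda e_i$ on $B$. Now replace every member $f$ by $(1-\theta)f+\theta/|Y|$. The functions $e_0,e_1$ depend continuously on $(w,\theta)$, so the finitely many strict inequalities on $B$ persist near $(w,0)$. By compactness, a single $\theta\in(0,1/5]$ works for all $w$. The new mass of $B$ is at least $(1-\theta)/4\ge1/5$.
\end{proof}

\begin{proof}[Proof of Theorem 1]
We plant infinitely many copies of the cycle in the tail of the distributions. The $k$th copy is designed to be observed about once in a sample of size $n_k$.

\smallskip\noindent\textit{Part 1: the problem.}
We choose sample sizes $n_k$ and triples $(Y^k,\F_0^k,\F_1^k)$ recursively. At stage $k$, let $R\ge9$ be an integer that bounds every ratio $f(y)/f'(y)$ with $l<k$, $y\in Y^l$, and $f,f'\in\F_0^l\cup\F_1^l$. Put $K(n)=1025R^{4n}$ and $C=8+4\log R$, so that $\log\log16^{K(n)}\le Cn$ for all $n\ge1$. By the assumption on $\Phi$, there are arbitrarily large $t$ with $\Phi(t)\le2^{-k-1}(\log\log t)/C$. Choose one so large that
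\[
n_k:=\lfloor(\log\log t)/C\rfloor\ge 4n_{k-1},\qquad\text{where }n_0:=5.
\]
Apply the Cycle Lemma with $\Lambda_k=R^{n_k}$ and $K(n_k)$ to obtain $(Y^k,\F_0^k,\F_1^k)$. Then $|Y^k|\le t$, so
\begin{equation}\label{size}
\Phi(|Y^k|)\le2^{-k-1}(n_k+1)\le2^{-k}n_k.
\end{equation}

Let $\X$ be the disjoint union of $\{0,1\},Y^1,Y^2,\dots$, and let $\delta=\sum_{k\ge1}1/n_k\le1/15$. Let $b_i$ put mass $0.9$ on $i$ and $0.1$ on $1-i$. Define $H_i$ to be the set of measures
\[
(1-\delta)\,b_i+\sum_{k\ge1}\frac{f_k}{n_k},\qquad(f_1,f_2,\dots)\in\prod_k\F_i^k.
\]
The parametrization is continuous and injective, so $H_i$ is homeomorphic to the compact space $\prod_k\F_i^k$. Also $P\{i\}\ge0.84$ on $H_i$. This proves clause 1.

Let $\mu$ spread mass $1-\delta$ evenly over $\{0,1\}$, and mass $1/n_k$ evenly over $Y^k$. Every density is at most $2$ on $\{0,1\}$ and at most $|Y^k|$ on $Y^k$. By \eqref{size}, $\int p\,\Phi(p)\,d\mu\le\Phi(2)+1$. So the problem is $\Phi$-integrable.

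\smallskip\noindent\textit{Part 2: failure at sample size $n=n_k$.}
Fix a likelihood ratio test $\varphi$. Let $E$ be the event that exactly one observation lies in $Y^k$ and that none lies in any $Y^l$ with $l>k$. On $E$, call that one observation $y$. For every $P$ in the problem,
\[
P^n(E)=\Bigl(1-\sum_{l\ge k}\frac1{n_l}\Bigr)^{n-1}\ge\Bigl(1-\frac4{3n}\Bigr)^n\ge\Bigl(\frac{14}{15}\Bigr)^{20}>\frac14 .
\]
Conditionally on $E$, the law of $y$ is the $k$th coordinate $f_k$ of $P$.

For $f\in\F_i^k$, let $w(f)$ be the supremum of $w_n(P)$ over those $P\in H_i$ whose $k$th coordinate is $f$. Define $e_0,e_1$ from $w$ as in the Cycle Lemma. At each of the other $n-1$ observations, any two densities in the problem differ by a factor of at most $R$, the integer chosen at stage $k$. So for each $x\in E$ there is a number $c(x)>0$ such that
\begin{equation}\label{sandwich}
c(x)\,e_i(y)\le\ell_i(x)\le\Lambda_k\,c(x)\,e_i(y)\qquad(i=0,1).
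\end{equation}

We claim that there are $i_k\in\{0,1\}$ and $f_k^*\in\F_{i_k}^k$ such that
\begin{equation}\label{fail}
P^n\{\varphi_n\ne i_k\}\ge1/20\quad\text{for every $P\in H_{i_k}$ whose $k$th coordinate is $f_k^*$.}
\end{equation}
If $w=0$, the test outputs \texttt{?} on $E$, and any choice will do. If $w(f)=\infty$ for some $f\in\F_j^k$, then $\ell_j=\infty$ on $E$, and we take $i_k=1-j$ and any $f_k^*$. Otherwise take the pair supplied by the Cycle Lemma. With conditional probability at least $1/5$ we have $e_{1-i_k}(y)>\Lambda_ke_{i_k}(y)$, and then $\ell_{1-i_k}>\ell_{i_k}$ by \eqref{sandwich}. This proves \eqref{fail}.

\smallskip\noindent\textit{Part 3: comeager failure.}
Choose $i$ such that $I=\{k:i_k=i\}$ is infinite. For each $m$, the sequences with $f_k=f_k^*$ for some $k\in I$ greater than $m$ form a dense open subset of $\prod_k\F_i^k$. The intersection of these sets is comeager, and at each of its points \eqref{fail} applies infinitely often. This proves clause 2. Since $H_i$ is a nonempty open subset of the compact metrizable space $H_0\cup H_1$, a comeager subset of $H_i$ is nonmeager in the union. So $\varphi$ is not comeagerly consistent.
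\end{proof}

\section{Positive Result: The Exact Moment Condition}

\begin{theorem}
For any nondecreasing $\Phi:[0,\infty)\to[0,\infty)$, these four conditions are equivalent:
\begin{enumerate}
\item $\liminf_{t\to\infty}\Phi(t)/\log\log t>0$.
\item In every $\Phi$-integrable problem, every test is matched by a likelihood ratio test with finite sieves.
\item In every $\Phi$-integrable problem with nowhere intertwined hypotheses, some likelihood ratio test is almost everywhere consistent in each hypothesis.
\item In every $\Phi$-integrable problem with compact hypotheses, some likelihood ratio test is comeagerly consistent.
\end{enumerate}
\end{theorem}

\begin{remark*}
The test to be matched in condition 2 need not have finite precision. If the densities are continuous, the matching test does have it, because $\ell_0$ and $\ell_1$ are then maxima of finitely many continuous functions. The theorem asserts existence only. The sieves may be very large, and the weights vary with $n$.
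\end{remark*}

\begin{example*}
On the positive integers, take $\mu\{x\}=1/(x(x+1))$. A problem is then log-log integrable as soon as $\log\log(X+2)$ has finite mean under each of its measures. For another example, take any problem made of uniform distributions on Borel subsets of $[0,1]$ of Lebesgue measure $1/2$. Any two distinct such distributions are at infinite relative entropy, so none can be approximated by the others in the sense of Barron \& Cover (1991). Theorem 2 applies nonetheless, since the densities are bounded.
\end{example*}

Most of the work is in $1\Rightarrow2$. Given a test $\varphi$, define
\[
S_i^k=\bigl\{P\in H_i:\ P^m\{\varphi_m=i\}\ge3/4\text{ for all }m\ge k\bigr\}.
\]
These sets increase with $k$, and every measure at which $\varphi$ is consistent lies in one of them. Write $\kappa=\lfloor\sqrt n\rfloor$ and $\varepsilon_n=\sqrt n\,e^{-\sqrt n/32}$.

\begin{lemma}[The Voting Lemma]
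For each $n$ there are measurable maps $\psi:\X^n\to\{0,1\}$ and $s:\X^n\to\{1,\dots,\kappa\}$ such that, for all $k,l\le\kappa$ and $P\in S_i^k$,
\begin{enumerate}
\item[(a)] $P^n\{\psi\ne i\text{ or }s>k\}\le\varepsilon_n$;
\item[(b)] $P^n\{\psi\ne i,\ s=l\}\le e^{-n/(16\max(k,l))}$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $m\le\kappa$, apply $\varphi_m$ to $\lfloor n/m\rfloor$ disjoint blocks of the sample. Let $V_m=1$ if more than half of the outputs are $1$, and $V_m=0$ otherwise. For $P\in S_i^k$ and $m\ge k$, Hoeffding's inequality gives
\[
P^n\{V_m\ne i\}\le e^{-\lfloor n/m\rfloor/8}\le e^{-n/(16m)}.
\]
Put $\psi=V_\kappa$, and let $s$ be the least $l$ with $V_l=V_{l+1}=\dots=V_\kappa$. The event in (a) requires $V_m\ne i$ for some $m$ with $k\le m\le\kappa$, so (a) follows from a union bound. The event in (b) requires $V_{\max(k,l)}\ne i$.
\end{proof}

We now choose weights that make the likelihood ratio imitate $\psi$. A measure added to the sieve helps on samples where $\psi$ favors its hypothesis and does harm on the others. The point is that, at some order of magnitude for its weight, the help outweighs the harm that needs repair.

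\begin{lemma}[The Matching Lemma]
In a log-log integrable problem, every test is matched by a likelihood ratio test with finite sieves.
\end{lemma}

\begin{proof}
For the finitely many $n$ with $80\varepsilon_n>n^{-2}$, put $w_n=0$. Fix any other $n$, take $\psi$ and $s$ from the Voting Lemma, and set
\[
J_k=\lceil e^{n/(32k)}\rceil,\qquad M_k=2^{J_k},\qquad\theta=\frac1{5J_1n^2}.
\]
Both $J_k$ and $M_k$ are nonincreasing in $k$.

\smallskip\noindent\textit{Step 1: the procedure.}
Starting from the empty list, we build a list of pairs $(u,P)$ with $u>0$ and $P\in S_0^\kappa\cup S_1^\kappa$. Given a finite list, define
\begin{align*}
g(x)&=\max\bigl(\{0\}\cup\{u\,p^n(x):(u,P)\text{ is listed and }P\in H_{\psi(x)}\}\bigr),\\
a(x)&=\max\bigl(\{1\}\cup\{u\,p^n(x):(u,P)\text{ is listed and }P\notin H_{\psi(x)}\}\bigr).
\end{align*}
For $k\le\kappa$ and $P\in S_i^k$, define the \emph{exposed set}
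\[
E(P,k)=\bigl\{\psi=i,\quad s\le k,\quad M_k^{-1}\le p^n\le M_k,\quad g\le a\le M_k^2\bigr\}.
\]
If $P^n(E(P,k))\le2n^{-2}$ for all such $P$ and $k$, stop. Otherwise pick $P$ and $k$ for which this fails, and append $(u,P)$, with $u$ chosen as follows.

\smallskip\noindent\textit{Step 2: choose the weight.}
Let $D_k=\{2^j:j\in\mathbb Z,\ 2-J_k\le j\le3J_k+2\}$, a set of at most $5J_k$ numbers. For $u\in D_k$, put
\[
G(u)=E(P,k)\cap\{2a<u\,p^n\le4a\},\qquad C(u)=\{\psi\ne i,\ 1<u\,p^n\le M_s^2\},
\]
where $M_s$ denotes the function $x\mapsto M_{s(x)}$. On $E(P,k)$ we have $M_k^{-1}\le a/p^n\le M_k^3$, so the sets $G(u)$ partition $E(P,k)$. Hence
\[
\sum_{u\in D_k}P^n(G(u))>2n^{-2}.
\]
A point with $s=l$ lies in at most $\min(2J_l,5J_k)\le5J_{\max(k,l)}$ of the sets $C(u)$. Since $J_m\le2e^{n/(32m)}$, part (b) of the Voting Lemma gives
\[
\sum_{u\in D_k}P^n(C(u))\le\sum_{l\le\kappa}10\,e^{-n/(32\max(k,l))}\le10\varepsilon_n.
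\]
Now $80\varepsilon_n+|D_k|\theta\le2n^{-2}$. So some $u\in D_k$ satisfies
\begin{equation}\label{profit}
P^n(G(u))\ge8P^n(C(u))+\theta,
\end{equation}
and this is the weight we use.

\smallskip\noindent\textit{Step 3: the procedure stops.}
Consider any finite number of rounds. For round $j$, let $(u_j,P_j)$ be the pair appended, let $G_j$ and $C_j$ be its two sets, and let $a_j$ and $g_j$ be the functions in force just before it is appended. We claim that, at every point $x$,
\begin{equation}\label{account}
\sum_ju_j\,p_j^n\,\mathbf 1_{G_j}\le8+8\sum_ju_j\,p_j^n\,\mathbf 1_{C_j}.
\end{equation}
We may assume that $x$ lies in some $G_j$. If $x\in G_j\cap G_{j'}$ with $j<j'$, then $P_j\in H_{\psi(x)}$, so
\[
a_{j'}(x)\ge g_{j'}(x)\ge u_j\,p_j^n(x)>2a_j(x).
\]
The term for round $j$ on the left of \eqref{account} is at most $4a_j(x)$. So the left side is at most $8a_r(x)$, where $r$ is the last round with $x\in G_r$. Since $x$ was exposed in round $r$, we have $a_r(x)\le M_{s(x)}^2$. If $a_r(x)=1$, the claim holds. Otherwise $a_r(x)=u_j\,p_j^n(x)>1$ for some $j<r$ with $P_j\notin H_{\psi(x)}$. Then $x\in C_j$, and the claim holds again.

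Integrate \eqref{account} against the probability measure $\mu^n$ and apply \eqref{profit}. The result is
\begin{equation}\label{total}
\sum_ju_j\le8/\theta=40J_1n^2.
\end{equation}
Each $u_j$ is at least $1/M_1$, so the procedure stops after finitely many rounds. Let $w_n(P)$ be the largest weight with which $P$ is listed, or $0$ if $P$ is not listed. Then $\ell_{\psi(x)}(x)=g(x)$ and $\ell_{1-\psi(x)}(x)\le a(x)$. So the likelihood ratio test agrees with $\psi$ wherever $g>a$.

\smallskip\noindent\textit{Step 4: strong consistency.}
Fix $P\in S_i^k$ and let $n$ be large. If the test does not output $i$, then either $p^n>M_k$, or the sample lies in one of
\[
\{\psi\ne i\text{ or }s>k\},\qquad E(P,k),\qquad\{p^n<M_k^{-1}\},\qquad\{p^n\le M_k,\ a>M_k^2\}.
\]
The first three sets have $P^n$-probability at most $\varepsilon_n$, $2n^{-2}$, and $1/M_k$. By Markov's inequality and \eqref{total}, the fourth has probability at most
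\[
M_k\,\mu^n\{a>M_k^2\}\le\frac{1+40J_1n^2}{M_k}.
\]
For fixed $k$, the number $M_k$ grows doubly exponentially in $n$, while $J_1\le2e^{n/32}$. So all four bounds are summable. Almost surely, each of the four events occurs only finitely often.

It remains to exclude $p^n>M_k$, and this is the only use of the moment condition. The variables $\xi_j=\log\log\max(p(X_j),e)$ are IID with finite mean, so $\max_{j\le n}\xi_j=o(n)$ almost surely. Hence, almost surely, for all large $n$,
\[
\log p^n\le n\exp\bigl(\max_{j\le n}\xi_j\bigr)\le e^{n/(32k)}\log2\le\log M_k.
\]
So the test is strongly consistent at $P$.
\end{proof}

\begin{proof}[Proof of Theorem 2]
$1\Rightarrow2$: Under condition 1, $\log\log\max(t,e)$ is at most a constant multiple of $1+\Phi(t)$. So every $\Phi$-integrable problem is log-log integrable, and the Matching Lemma applies.

$2\Rightarrow3$: By Lin (2026, Lemma 3), every problem with nowhere intertwined hypotheses has a test that is almost everywhere consistent in each hypothesis. Match that test.

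$3\Rightarrow4$: Disjoint compact hypotheses are both open in their union, hence nowhere intertwined. The test given by condition 3 fails only on a union of two nowhere dense sets.

$4\Rightarrow1$: If condition 1 fails, Theorem 1 supplies a counterexample to condition 4.
\end{proof}

\section{Another Positive Result: The Lowest Standard}

The failure in Theorem 1 is comeager in only one of the two hypotheses. One might look for a problem in which likelihood ratio tests also miss the standard of Lin's Theorem 3, namely dense consistency in each hypothesis together with nonmeager consistency, although some other test achieves it. There is no such problem.

\begin{theorem}
In any dominated problem, let $\varphi$ be a test, let $i\in\{0,1\}$, and let $D\subseteq H_{1-i}$ be countable. Then some likelihood ratio test with countable sieves is strongly consistent at every measure in $H_i\cup D$ at which $\varphi$ is consistent.

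Consequently, if any test is both densely consistent in each hypothesis and nonmeagerly consistent, then so is some likelihood ratio test.
\end{theorem}

\begin{proof}
Say $i=0$, and enumerate $D$ as $Q_1,Q_2,\dots$. Fix $n$ and take $\psi$ from the Voting Lemma. On $H_1$, give weight $1$ to the $Q_r$ with $r\le n$, and weight $0$ to everything else. Put $a=\max(\ell_1,n^{-2})$ and $d\nu=a\,d\mu^n$. Then $\nu(\X^n)\le n+1$, and $Q_r^n\le\nu$ for $r\le n$. By Tonelli's theorem, for every $P$ in the problem, every Borel set $A$, and every $c>0$,
\begin{equation}\label{layer}
\int_0^\infty\nu\bigl(A\cap\{u\,p^n>ca\}\bigr)\,\frac{du}{u^2}=\frac{P^n(A)}{c}.
\end{equation}

\smallskip\noindent\textit{The weights on $H_0$.}
Put $\gamma=2n^2\varepsilon_n$. We build a list of pairs $(u,P)$ with $P\in S_0^\kappa$, writing $\ell_0$ for the supremum of the listed functions $u\,p^n$. We maintain the inequality
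\begin{equation}\label{inv}
\nu\{\psi=1,\ \ell_0>a/2\}\le\gamma\,\nu\{\psi=0,\ \ell_0>a\},
\end{equation}
which holds for the empty list, where $\ell_0=0$. Let $A=\{\psi=0,\ \ell_0\le a\}$, and suppose that $P^n(A)>n^{-2}$ for some $P\in S_0^\kappa$. Then $2P^n\{\psi=1\}\le2\varepsilon_n<\gamma P^n(A)$. By \eqref{layer}, there is a $u>0$ with
\[
\nu\{\psi=1,\ u\,p^n>a/2\}<\gamma\,\nu\bigl(A\cap\{u\,p^n>a\}\bigr).
\]
Appending $(u,P)$ preserves \eqref{inv} and strictly increases its right side.

Continue transfinitely, taking unions at limit stages. At countable limit stages, \eqref{inv} is preserved by monotone convergence. A real quantity cannot strictly increase uncountably often, so the construction stops at a countable stage. At that point $P^n(A)\le n^{-2}$ for all $P\in S_0^\kappa$. Let $w_n(P)$ be the supremum of the weights with which $P$ is listed, or $0$ if it is not listed. This is finite: $P^n\{u\,p^n\le a\}\to0$ as $u\to\infty$, so a measure listed with a large enough weight is never listed again.

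\smallskip\noindent\textit{The error probabilities.}
For $P\in S_0^\kappa$, the test outputs $0$ outside $\{\psi=1\}\cup A$. So its error probability is at most $\varepsilon_n+n^{-2}$. For $Q_r\in S_1^\kappa$ with $r\le n$, we have $\ell_1=a>\ell_0$ outside
\[
\{\psi=0\}\cup\{q_r^n<n^{-2}\}\cup\{\psi=1,\ \ell_0>a/2\}.
\]
By \eqref{inv}, the error probability is at most $\varepsilon_n+n^{-2}+\gamma(n+1)$. Both bounds are summable in $n$, and the first assertion follows from the Borel--Cantelli lemma.

\smallskip\noindent\textit{The consequence.}
Suppose that $\varphi$ is consistent on a nonmeager set $S$ that is dense in each hypothesis. For some $i$, the set $S\cap H_i$ is nonmeager in $H_0\cup H_1$. The weak topology is separable and metrizable, so $S\cap H_{1-i}$ has a countable dense subset $D$. The first assertion yields a likelihood ratio test consistent on $(S\cap H_i)\cup D$, a set that is again nonmeager and dense in each hypothesis.
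\end{proof}

\section*{References}

\begin{description}
\item Bahadur, R. R. (1958) Examples of Inconsistency of Maximum Likelihood Estimates. {\em Sankhy\=a} 20: 207--210.

\item Barron, A. R., \& Cover, T. M. (1991) Minimum Complexity Density Estimation. {\em IEEE Transactions on Information Theory} 37(4): 1034--1054.

\item Birg\'e, L. (2006) Model Selection via Testing: An Alternative to (Penalized) Maximum Likelihood Estimators. {\em Annales de l'Institut Henri Poincar\'e, Probabilit\'es et Statistiques} 42(3): 273--325.

\item Boeken, P., Skapinakis, E., Genin, K., \& Mooij, J. M. (2026) Topological Criteria for Hypothesis Testing with Finite-Precision Measurements. arXiv:2601.13946.

\item Dembo, A., \& Peres, Y. (1994) A Topological Criterion for Hypothesis Testing. {\em Annals of Statistics} 22(1): 106--117.

\item Freedman, D. A. (1965) On the Asymptotic Behavior of Bayes Estimates in the Discrete Case II. {\em Annals of Mathematical Statistics} 36(2): 454--456.

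\item Geman, S., \& Hwang, C.-R. (1982) Nonparametric Maximum Likelihood Estimation by the Method of Sieves. {\em Annals of Statistics} 10(2): 401--414.

\item Genin, K., \& Kelly, K. T. (2017) The Topology of Statistical Verifiability. {\em Electronic Proceedings in Theoretical Computer Science} 251: 236--250.

\item Grenander, U. (1981) {\em Abstract Inference}. New York: Wiley.

\item Le Cam, L. (1990) Maximum Likelihood: An Introduction. {\em International Statistical Review} 58(2): 153--171.

\item Lin, H. (2026) Meager Success: A Theory of the Unlearnable for Hypothesis Testing. arXiv preprint, July 2026.

\item Neyman, J., \& Pearson, E. S. (1928) On the Use and Interpretation of Certain Test Criteria for Purposes of Statistical Inference, Part I. {\em Biometrika} 20A: 175--240.

\item Nobel, A. B. (2006) Hypothesis Testing for Families of Ergodic Processes. {\em Bernoulli} 12(2): 251--269.

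\item Ryabko, D. (2017) Universality of Bayesian Mixture Predictors. In {\em Proceedings of the 28th International Conference on Algorithmic Learning Theory}. arXiv:1610.08249.

\item Wald, A. (1949) Note on the Consistency of the Maximum Likelihood Estimate. {\em Annals of Mathematical Statistics} 20(4): 595--601.
\end{description}

\end{document}
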